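# The Price of Corruption in Stochastic Convex Optimization with Fewer Samples than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Lowy, Zhou and Wright gave the rate $\sigma D(\sqrt\epsilon+\sqrt{d/n})$ for stochastic convex optimization (SCO) under $\epsilon$-contamination with bounded gradient covariance. Their proof needs more samples than dimensions. We determine how far the result extends. For $n\le d$, we show that every algorithm incurs excess risk

$$\tilde\Omega\Big(\sigma D\Big(\sqrt{d/n}+\sqrt\epsilon\,\min\{d/n,\sqrt d\}\Big)\Big),$$

even when every sample function is convex, Lipschitz and smooth. The error due to corruption is therefore *not* dimension independent: it can be amplified by a factor of $d/n$. We also give algorithms that match this bound up to logarithmic factors whenever $n\ge\sqrt d$, and for all $n$ above a polylogarithmic threshold when $\epsilon$ is at most inverse polylogarithmic. In particular, for $\sqrt d\le n\le d$, the earlier rate is attainable if and only if $n\gtrsim\epsilon d$, up to logarithmic factors.

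## 1 Introduction

Models are often trained on data from untrusted sources, and they often have more parameters than training examples. An attacker who edits a small part of the training set can try to exploit both facts. We study how much damage such an attacker can cause in convex learning.

For mean estimation the answer is known. If the covariance is at most $\sigma^2I$ and a fraction $\epsilon$ of $n$ samples in $\mathbb R^d$ is replaced, the optimal error is of order $\sigma(\sqrt\epsilon+\sqrt{d/n})$, whatever the ratio of $n$ to $d$ [4]. SEVER [2] and robust gradient descent [3] brought robust estimation to optimization. Gao, Lowy, Zhou and Wright [1] then obtained the mean estimation rate, multiplied by the diameter $D$, for general robust SCO. Their bound depends only logarithmically on the smoothness of the population risk, and they prove a lower bound of the same order.

These results suggest that robust SCO is statistically no harder than robust mean estimation. We show that it is polynomially harder in high dimension, and we find the size of the gap.

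### 1.1 Problem Setup and Motivation

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Pi_K$ for projection onto $K$, and $\mathrm{KL}$ for relative entropy. The letters $c,C$ denote positive absolute constants. Ties are broken by fixed measurable rules.

Let $p^*$ be a distribution over differentiable functions $f:\mathcal W\to\mathbb R$, with population risk $F=\mathbb E f$. The *excess risk* of $w$ is $F(w)-\min_{\mathcal W}F$.

**Definition 1 ($\epsilon$-contamination).** Clean samples $f_1,\dots,f_n$ are drawn independently from $p^*$. An adversary who knows $p^*$ and sees the samples replaces at most $\epsilon n$ of them. The algorithm receives the resulting functions and may use its own fresh randomness.

**Assumption 2.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. The risk $F$ is convex. For every $w\in\mathcal W$, we have $\mathbb E\nabla f(w)=\nabla F(w)$ and $\operatorname{Cov}(\nabla f(w))\preceq\sigma^2I$.

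**Assumption 3.** For some $L\ge\sigma$, we have $\|\nabla F\|\le L$ on $\mathcal W$.

Definition 1 and Assumption 2 are the setting of [1]. Algorithms know $\mathcal W,\sigma,L$ and $\epsilon$. Our bounds depend on $L$ only through

$$\ell:=\lceil 2\log_2(dL/\sigma)\rceil,$$

and the tildes in $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ell$.

When $n\le d$, no algorithm can guarantee excess risk $o(\sigma D)$. However, a bound governed by the noise level $\sigma$ can be far smaller than the trivial bound $LD$. This leads to our question:

> Does the rate $\sigma D(\sqrt\epsilon+\sqrt{d/n})$ remain attainable with fewer samples than dimensions? If not, what replaces it?

### 1.2 Our Contributions

Define

$$\varphi:=\sqrt{d/n}+\sqrt\epsilon\,\min\{d/n,\sqrt d\}.$$

1. **A lower bound for all algorithms (Theorem 5).** For $n\le d$, excess risk $\Omega(\sigma D\varphi/\sqrt{\log d})$ is unavoidable. For constant $\epsilon$ and $n=\sqrt d$, this is $\tilde\Omega(\sigma D d^{1/2})$, compared with $\Omega(\sigma Dd^{1/4})$ in [1].
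2. **A matching upper bound (Theorem 4).** When $\epsilon$ is at most inverse polylogarithmic, excess risk $\tilde O(\sigma D\varphi)$ is attainable. Individual losses need not be convex, Lipschitz or smooth. This algorithm is not computationally efficient.
3. **A simple algorithm for constant $\epsilon$ (Theorem 8).** Robust gradient descent with added Gaussian noise has excess risk $O(\sigma Dd/n)$, with no logarithmic factor and no dependence on $L$.

| Result | Range | Excess risk divided by $\sigma D$ |
|---|---|---|
| Upper bound of [1] | $n=\tilde\Omega(d)$ | $\tilde O(\sqrt\epsilon+\sqrt{d/n})$ |
| Lower bound of [1] | large $n$ and $d$ | $\Omega(\sqrt\epsilon+\sqrt{d/n})$ |
| Theorem 5 | $n\le d$ | $\Omega(\varphi/\sqrt{\log d})$ |
| Theorem 4 | $C\ell^4\le n\le d$, $\epsilon\le1/(C\ell^4)$ | $\tilde O(\varphi)$ |
| Theorem 8 | $100\le n\le d$, $\epsilon\le1/8$ | $O(d/n)$ |

*Table 1. Bounds under bounded gradient covariance. The first row assumes a smooth population risk.*

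## 2 Revisiting the Net Argument

The algorithm of [1] estimates gradients on a net $\mathcal C$ of $\mathcal W$, with $\log|\mathcal C|=\tilde O(d)$. Its analysis applies a mean estimation guarantee from [4] at each net point, with failure probability below $1/|\mathcal C|$. That guarantee requires $\log|\mathcal C|\le cn$, so the proof needs $n=\tilde\Omega(d)$. This condition is not in the theorem statement. It does hold in the main application of [1], where $n=\tilde\Omega(d/\epsilon)$.

For smaller $n$, there may be points at which *all* the clean gradients are misleading. Feldman [5], building on Shalev-Shwartz et al. [6], constructed such points from exponentially many penalties, each present in a sample with some probability. These examples and their recent refinements [7] defeat particular learners, such as empirical risk minimizers. Other learners avoid the misleading points.

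Our attack forces *every* accurate learner toward such a point. It combines Feldman's construction with the fingerprinting principle that an accurate estimate must correlate with the noise in its samples [8]. Attias et al. [9] used that principle to study memorization in SCO. Adaptive corruption is also known to be more costly than oblivious corruption in mean testing [10], and Blanc and Valiant [11] compare the two models in general through subsampling.

## 3 Optimal Rates with Fewer Samples than Dimensions

Our algorithm follows the localization scheme of Feldman, Koren and Talwar [12]. It solves increasingly regularized problems and perturbs each solution with Gaussian noise. As in adaptive data analysis [13], the noise prevents an iterate from depending too strongly on the clean samples that will be used next.

We use a subroutine $\mathtt{ProxEstimator}(z,\lambda)$, described in Appendix C.1. Given clean samples, it estimates the minimizer of $F+\frac\lambda2\|\cdot-z\|^2$ over $\mathcal W$. Steps 2(a)–(c) below limit the adversary's influence on this estimate. Set

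$$k=\lfloor\epsilon n\rfloor,\qquad m=\Big\lfloor\frac n{\ell^2}\Big\rfloor,\qquad s=\Big\lfloor\frac m{100\ell^2}\Big\rfloor,$$

$$B=180\,\sigma\sqrt{d/m},\qquad \Gamma=30\sqrt\ell\,B+600\,\ell B\sqrt{\frac{dk}{sm}}.\tag{1}$$

**Algorithm 1: Stabilized Noisy Localization**

1. Form $\ell$ disjoint groups of $\ell m$ samples. Fix $z_0\in\mathcal W$.
2. For $t=1,\dots,\ell$, set $r_t=2^{-t}D$, $\lambda_t=\Gamma/r_t$ and $\delta_t=30\sqrt\ell B/\lambda_t$. Below, $I$ and $I'$ range over sets of at most $s$ indices in group $t$.
   - (a) For each $I$, replace the samples in $I$ by the zero function and run $\mathtt{ProxEstimator}(z_{t-1},\lambda_t)$ on group $t$. Call the result $\hat p(I)$.
   - (b) Let $c(I)$ and $\varrho(I)$ be the center and radius of the smallest ball containing $\{\hat p(I'):I'\supseteq I\}$.
   - (c) Choose $I_t$ to minimize $\varrho(I)^2+4\delta_t^2|I|/s$.
   - (d) Draw $Z_t\sim N(0,I_d)$. Set $y_t=c(I_t)+r_tZ_t/\sqrt d$ and $z_t=\Pi_{\mathcal W}(y_t)$.
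3. Output $z_\ell$.

**Theorem 4.** *Suppose Assumptions 2 and 3 hold, $C\ell^4\le n\le d$, and $\epsilon\le1/(C\ell^4)$. Then Algorithm 1, run on all the samples or on a suitably sized random subsample, has excess risk $O(\ell^5\sigma D\varphi)$ with probability at least $0.8$.*

Our main result is the matching lower bound.

**Theorem 5.** *Let $d\ge C$, $1\le n\le d$ and $0\le\epsilon\le1/2$. Let $\mathcal W$ be a Euclidean ball of diameter $D$. For every algorithm, there are a distribution satisfying Assumption 2 and an adversary such that, with probability at least $0.9$, the excess risk is at least*

$$c\,\sigma D\left(\sqrt{\frac dn}+\sqrt\epsilon\,\min\Big\{\frac d{n\sqrt{\log d}},\ \sqrt d\Big\}\right).$$

*Every sample function, including the corrupted ones, is convex, $2d^2\sigma$-Lipschitz and $(2d^2\sigma/D)$-smooth.*

Let $R^*$ be the minimax excess risk at success probability $3/4$ under Assumptions 2 and 3, for the worst domain of diameter at most $D$.

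**Corollary 6.** *Let $L\ge2d^2\sigma$, $C\ell^4\le n\le d$ and $\epsilon\le1/8$. If $n\ge\sqrt d$ or $\epsilon\le1/(C\ell^4)$, then $R^*=\tilde\Theta(\sigma D\varphi)$.*

*Proof.* Theorem 5 gives the lower bound. Theorem 4 gives the upper bound when $\epsilon\le1/(C\ell^4)$. In the remaining case $d/n=O(\ell^2\varphi)$, and Theorem 8 below applies. ∎

**Remark 7.** For $\sqrt d\le n\le d$, we have $\varphi=\sqrt{d/n}\,\big(1+\sqrt{\epsilon d/n}\big)$. The rate of [1] therefore extends, with a different algorithm, down to $n\approx\epsilon d$ and no further in this range. Our instances satisfy the assumptions of both algorithms in [1], with parameters polynomial in $d$. Hence the upper bounds stated there require a condition on the sample size.

### 3.1 Proof Sketch of Theorem 5

The full proof is in Appendix A. Take $\sigma$ and $D$ of order one. Each loss has a linear part $-\langle\theta+\xi_i,w\rangle$, with $\|\theta\|\approx\alpha$ and Gaussian noise $\xi_i$. It also penalizes violations of $d^{O(n)}$ random constraints $\langle g_j,w\rangle\lesssim\sqrt{n\log d}$, each of which it omits with small probability. The population minimizer satisfies all these constraints, and some constraint $g$ is omitted by all $n$ samples.

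The adversary redraws the noise in $k=\lfloor\epsilon n\rfloor$ random samples so that it sums to $\sqrt k\,g$. Since $g$ is an unseen Gaussian vector, the data have exactly the same distribution as before, averaged over the random instance.

Any output $\hat w$ that does well on the linear part has average correlation $\Omega(d/(n\alpha))$ with the noise vectors. The learner cannot tell which samples were changed, so $\langle g,\hat w\rangle\gtrsim\sqrt k\,d/(n\alpha)$, up to fluctuations of order $\sqrt{d/n}$. This violates the hidden constraint when $\alpha\lesssim\sqrt\epsilon\min\{d/(n\sqrt{\log d}),\sqrt d\}$.

### 3.2 Proof Sketch of Theorem 4

The full proof is in Appendix C. We ignore logarithms here. For a fixed center $z$, the subroutine is $\delta_t$-accurate on all large subsets of the clean samples, except with probability $e^{-\Omega(n)}$. On that event, $c(I_t)$ lies within $\sqrt\epsilon\,\delta_t$ of a point in a list determined by the clean samples alone.

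After Gaussian noise is added, this displacement contributes $\epsilon d\delta_t^2/r_t^2$ to a Rényi divergence. The adversary cannot steer the algorithm into an event of probability $e^{-\Omega(n)}$ while this quantity is a small multiple of $n$. Since $\delta_t/r_t\approx\sigma\sqrt{d/n}/\Gamma$, it suffices to have $\Gamma\gtrsim\sigma\sqrt\epsilon\,d/n$. Localization also needs $\delta_t\le r_t$, and it then gives excess risk $O(\Gamma D)$.

## 4 Noisy Projected Gradient Descent with a Robust Gradient Estimator

For constant $\epsilon$, it is enough to add noise to robust gradient descent. Let $\hat g$ be the estimator of Lemma 10, applied to all $n$ samples. In this section, set

$$B=180\,\sigma\sqrt{d/n},\quad T=\lceil L^2/\sigma^2\rceil,\quad\tau^2=16TB^2/n,\quad H^2=2L^2+2B^2+\tau^2d.$$

**Algorithm 2: Noisy Robust Gradient Descent**

1. Fix $w_1\in\mathcal W$ and set $\eta=D/(H\sqrt T)$.
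2. For $t=1,\dots,T$, draw $Y_t\sim N(\hat g(w_t),\tau^2I_d)$ and set $w_{t+1}=\Pi_{\mathcal W}(w_t-\eta Y_t)$.
3. Output $\frac1T\sum_{t=1}^Tw_t$.

**Theorem 8.** *Suppose Assumptions 2 and 3 hold, $100\le n\le d$, and $\epsilon\le1/8$. Then Algorithm 2 has excess risk $O(\sigma Dd/n)$ with probability at least $0.8$.*

**Remark 9.** Suppose $\epsilon$ is a sufficiently small constant and $n\ge C\ell$. Taking the filter of [4] as $\hat g$ gives excess risk $O(\sigma Dd\sqrt{\log d}/n)$. The running time is then polynomial in $n$, $d$ and $L/\sigma$, given gradient and projection oracles.

Both statements are proved in Appendix D.

## 5 Conclusion and Future Work

With fewer samples than dimensions, robust SCO can be polynomially harder than robust mean estimation. In the range of Corollary 6, the corruption term is $\sigma D\sqrt\epsilon\min\{d/n,\sqrt d\}$ up to logarithmic factors.

Three questions remain. (1) What is the rate when $n<\sqrt d$ and $\epsilon$ is larger than inverse polylogarithmic? For constant $\epsilon$, our bounds there are $\tilde\Omega(\sigma D\sqrt d)$ and $O(\sigma Dd/n)$. (2) Can the dependence on $\epsilon$ in Theorem 4 be attained in polynomial time? (3) Which logarithmic factors are necessary?

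## Appendix A. Lower Bound: Proof of Theorem 5

We work on the unit ball with $\sigma=D=2$. The general case follows on replacing $f(w)$ by $(\sigma D/4)f(2w/D)$. Throughout, $d$ is larger than a suitable absolute constant.

### A.1 The hard instances

Fix $0<\alpha\le\sqrt d$, to be chosen later, and set

$$q=d^{-6},\qquad M=5d^{6n},\qquad a=4\sqrt{n\log d}.$$

An instance is specified by vectors $\theta,g_1,\dots,g_M\in\mathbb R^d$. For $V\subseteq[M]$, let

$$K_V=\{w\in\mathbb R^d:\langle g_j,w\rangle\le a\text{ for all }j\in V\}.$$

To generate a sample, draw $\xi\sim N(0,I_d)$. Independently, include each $j\in[M]$ in $V$ with probability $1-q$. The sample is

$$f_{\xi,V}(w)=-\big\langle\theta+\xi\,\mathbf 1\{\|\xi\|\le3\sqrt d\},\,w\big\rangle+d^2\operatorname{dist}(w,K_V)^2.$$

The penalty has gradient $2d^2(w-\Pi_{K_V}w)$. Since $0\in K_V$, this gradient has norm at most $2d^2$ on the unit ball. Thus $f_{\xi,V}$ is convex and $2d^2$-smooth, and it is $4d^2$-Lipschitz whenever $\|\theta\|\le2\sqrt d$. The truncated noise has mean zero, so

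$$F(w)=-\langle\theta,w\rangle+d^2\,\mathbb E_V\operatorname{dist}(w,K_V)^2,\qquad\mathbb E\nabla f=\nabla F.$$

To bound the covariance, fix $w$ and let $w'=\Pi_{K_{[M]}}w$. The vector $w-w'$ is a nonnegative combination of the normals of the constraints active at $w'$. By Carathéodory's theorem for cones, at most $d$ normals suffice. If $V$ contains their indices, then $w'$ also satisfies the optimality conditions for projection onto $K_V$.

The penalty gradient therefore equals the fixed vector $2d^2(w-w')$ except with probability at most $dq$. Its covariance is at most $dq(4d^2)^2I\preceq I$. The truncated noise is independent of it and has covariance at most $I$. Hence Assumption 2 holds.

We choose the instance at random, with $\theta\sim N(0,\frac{\alpha^2}dI_d)$ and $g_j\sim N(0,I_d)$, all independent.

### A.2 The adversary

Write $(\xi_i,V_i)$ for the variables underlying the clean samples. The adversary may be assumed to know them, since it can draw them from their conditional law given the functions.

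With probability at least $1-(1-q^n)^M\ge1-e^{-5}>0.99$, some index belongs to none of $V_1,\dots,V_n$. Condition on any sets $V_1,\dots,V_n$ with this property, and let $j^*$ be the first such index.

An adversary with budget $k\ge1$ chooses a uniformly random set $O\subseteq[n]$ of size $k$. It draws fresh standard Gaussian vectors $(\xi'_i)_{i\in O}$ and sets

$$\tilde\xi_i=\xi_i'-\frac1k\sum_{l\in O}\xi'_l+\frac{g_{j^*}}{\sqrt k}\quad(i\in O),\qquad\tilde\xi_i=\xi_i\quad(i\notin O).$$

It presents the functions $f_{\tilde\xi_i,V_i}$. By construction,

$$g_{j^*}=\frac1{\sqrt k}\sum_{i\in O}\tilde\xi_i.\tag{2}$$

For $k=0$, it changes nothing and $\tilde\xi_i=\xi_i$.

The mean of $k$ independent standard Gaussian vectors has law $N(0,I_d/k)$ and is independent of the centered vectors. Consequently, conditionally on $\theta$, $O$ and $(g_j)_{j\ne j^*}$, the vectors $\tilde\xi_1,\dots,\tilde\xi_n$ are independent standard Gaussians. Thus

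$$\theta,\qquad O,\qquad(g_j)_{j\ne j^*},\qquad(\tilde\xi_i)_{i\le n}\qquad\text{are mutually independent.}\tag{3}$$

Let $x_i=\theta+\tilde\xi_i$, let $\bar x$ be their average, and let $\Xi$ be the matrix with rows $\tilde\xi_i$. Define $\hat w$ as the algorithm's output on the untruncated functions

$$w\mapsto-\langle x_i,w\rangle+d^2\operatorname{dist}(w,K_{V_i})^2.$$

This is its actual output whenever $\|\Xi\|\le3\sqrt d$. It depends only on $(x_i)$, on $(g_j)_{j\ne j^*}$, and on the algorithm's randomness. By (3), the conditional law of $\theta$ given these variables is

$$N\Big(\gamma\bar x,\frac\gamma nI_d\Big),\qquad\gamma=\frac{\alpha^2}{\alpha^2+d/n}.$$

Put $\zeta=\langle\theta-\gamma\bar x,\hat w\rangle$. Each of the following events has probability at least $0.99$.

- **(E1)** $0.9\alpha\le\|\theta\|\le2\alpha$, $\|\bar x\|\le2\sqrt{\alpha^2+d/n}$, and $\|\Xi\|\le3\sqrt d$. This follows from Gaussian norm concentration and the bound $\Pr(\|\Xi\|>\sqrt n+\sqrt d+u)\le e^{-u^2/2}$.
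- **(E2)** $\theta/\|\theta\|\in K_{[M]}$. The failure probability is at most $Me^{-a^2/2}=5d^{-2n}$.
- **(E3)** $|\zeta|\le3\sqrt{\gamma/n}$. This follows from the conditional law of $\theta$ and $\|\hat w\|\le1$.

On (E2), we have $\min F=-\|\theta\|$. The excess risk is then a sum of two nonnegative terms:

$$\big(\|\theta\|-\langle\theta,\hat w\rangle\big)+d^2\,\mathbb E_V\operatorname{dist}(\hat w,K_V)^2.\tag{4}$$

### A.3 Term due to sampling

Take $k=0$ and $\alpha=0.1\sqrt{d/n}$. On (E1)–(E3),

$$\langle\theta,\hat w\rangle\le\gamma\|\bar x\|+|\zeta|\le0.2\alpha+3\alpha/\sqrt d\le\alpha/2.$$

By (4), the excess risk is at least $0.4\alpha$.

### A.4 Term due to corruption

If $\epsilon n<1$, then $\sqrt{\epsilon d}<\sqrt{d/n}$ and the preceding bound suffices. Otherwise, take $k=\lfloor\epsilon n\rfloor\ge\epsilon n/2$ and

$$\alpha=\frac1{128}\min\Big\{\frac{\sqrt k\,d}{na},\ \sqrt{\frac{kd}n}\Big\}.\tag{5}$$

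Let $u_i=\langle\tilde\xi_i,\hat w\rangle$, with average $\bar u$. By (3), the set $O$ is independent of $(u_i)_{i\le n}$. Given these numbers, $k^{-1/2}\sum_{i\in O}u_i$ has mean $\sqrt k\,\bar u$ and variance at most $\frac1n\sum_iu_i^2$. Also $\sum_iu_i^2\le\|\Xi\|^2$. By (2) and Chebyshev's inequality, the following event has probability at least $0.99$.

- **(E4)** $\langle g_{j^*},\hat w\rangle\ge\sqrt k\,\bar u-10\|\Xi\|/\sqrt n$.

Assume (E1)–(E4). If $\langle\theta,\hat w\rangle<\alpha/2$, the first term of (4) is at least $0.4\alpha$. Suppose instead that $\langle\theta,\hat w\rangle\ge\alpha/2$. The definition of $\zeta$ gives

$$\bar u=\langle\bar x-\theta,\hat w\rangle=\frac d{n\alpha^2}\langle\theta,\hat w\rangle-\frac\zeta\gamma.$$

Since $n\le d$ and $\alpha\le\sqrt d/128$,

$$\frac{|\zeta|}\gamma\le\frac3{\sqrt{\gamma n}}=\frac{3d}{n\alpha}\sqrt{\frac{n\alpha^2}{d^2}+\frac1d}\le\frac d{4n\alpha}.$$

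Hence $\bar u\ge d/(4n\alpha)$. By (5), $\sqrt k\,\bar u\ge32\max\{a,\sqrt{d/n}\}$. Now (E1) and (E4) give $\langle g_{j^*},\hat w\rangle\ge2a$.

By (2), $\|g_{j^*}\|\le\|\Xi\|\le3\sqrt d$. Therefore, for every $V$ containing $j^*$,

$$\operatorname{dist}(\hat w,K_V)\ge\frac a{3\sqrt d}\ge\frac1{\sqrt d}.$$

A fresh set $V$ contains $j^*$ with probability $1-q$. The second term of (4) is thus at least $(1-q)d\ge\alpha$.

For either choice of $\alpha$, we have shown that, with probability at least $0.95$ over the instance and all other randomness, $\|\theta\|\le2\alpha$ and the excess risk is at least $0.4\alpha$. Some fixed instance with $\|\theta\|\le2\alpha$ therefore has this excess risk with probability at least $0.9$. Choosing the larger of the two values of $\alpha$ proves the theorem. ∎

## Appendix B. A Robust Gradient Estimator

We use a directional quantile estimator in the style of Lugosi and Mendelson [14].

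**Lemma 10.** *Suppose Assumption 2 holds. Let $16\le m\le d$ and $B=180\sigma\sqrt{d/m}$. There is a deterministic rule mapping $m$ functions to a vector field $\hat g$ with the following property. Any $m$ clean samples determine, together with $F$, a function $\Delta:\mathcal W\to[0,\infty)$ such that:*

1. *If the input differs from the clean samples in at most $m/8$ places, then $\|\hat g(w)-\nabla F(w)\|\le\Delta(w)$ for all $w$.*
2. *For every fixed probability measure $\nu$ on $\mathcal W$, $\Pr\big(\int\Delta^2\,d\nu>B^2\big)\le2e^{-m/8}$.*

*Proof.* Fix $w$ and let $\mu=\nabla F(w)$. Write $x_i$ for the clean gradients at $w$ and $x'_i$ for the input gradients.

For $g\in\mathbb R^d$, let $\rho(g)$ be the least $u\ge0$ such that, for every unit vector $v$, at most $3m/8$ indices satisfy $|\langle v,x_i'-g\rangle|>u$. The function $\rho$ is 1-Lipschitz and tends to infinity with $\|g\|$. Let $\hat g(w)$ be a minimizer.

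Let $R$ be the least $u\ge0$ such that, for every unit $v$, at most $m/4$ indices satisfy $|\langle v,x_i-\mu\rangle|>u$. Set $\Delta(w)=2R$.

Under the hypothesis of part 1, $\rho(\hat g(w))\le\rho(\mu)\le R$. So for each unit $v$, some $\langle v,x'_i\rangle$ is within $R$ of both $\langle v,\hat g(w)\rangle$ and $\langle v,\mu\rangle$. This proves part 1.

For part 2, fix $u>0$ and let

$$Z=\sup_{\|v\|=1}\sum_{i=1}^m\min\{1,|\langle v,x_i-\mu\rangle|/u\}.$$

With independent uniform signs $e_i$, symmetrization and contraction give

$$u\,\mathbb EZ\le\mathbb E\sup_{\|v\|=1}\sum_i|\langle v,x_i-\mu\rangle|\le m\sigma+2\,\mathbb E\Big\|\sum_ie_i(x_i-\mu)\Big\|\le3\sigma\sqrt{md}.$$

A supremum of sums of independent $[0,1]$-valued terms is self-bounding. It therefore satisfies $\log\mathbb Ee^{\beta Z}\le(e^\beta-1)\mathbb EZ$ for $\beta\ge0$ [15, Theorem 6.12]. Hence $\Pr(Z\ge z)\le(e\,\mathbb EZ/z)^z$ for $z\ge\mathbb EZ$.

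The event $R>u$ implies $Z\ge m/4$. With $u_0=12e\sigma\sqrt{d/m}$, we get $\Pr(R>u)\le(u_0/u)^{m/4}$ for $u\ge u_0$. Integrating gives $\mathbb ER^{m/8}\le2u_0^{m/8}$. Jensen's inequality, with exponent $m/16\ge1$, and Markov's inequality now yield

$$\Pr\Big(\int\Delta^2d\nu>B^2\Big)\le B^{-m/8}\int\mathbb E\Delta^{m/8}\,d\nu\le2(2u_0/B)^{m/8}\le2e^{-m/8}.\qquad∎$$

## Appendix C. Proof of Theorem 4

We use the parameters in (1). The hypotheses of the theorem ensure that $m\ge n/(2\ell^2)$, $s\ge n/(400\ell^4)$ and $\max\{1,4k\}\le s\le m/8$.

### C.1 Estimating a proximal point

Fix $z\in\mathcal W$ and $\lambda\in\{\lambda_1,\dots,\lambda_\ell\}$. Let $G=F+\frac\lambda2\|\cdot-z\|^2$, and let $p$ be its minimizer over $\mathcal W$. The gradient of $G$ has norm at most $H:=L+\lambda D$.

The basic step is exponential weights on quadratic surrogate losses; see [16]. We compare two noisy trajectories by the chain rule for relative entropy, as in [17].

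Given a probability measure $Q$ on $\mathcal W$, a vector field $\psi$ and a number $S>0$, set

$$T=\lceil(\lambda SHD)^2\rceil,\qquad\eta=\lambda S/T,\qquad\tau^2=T/S.$$

Start from $\pi_1=Q$. At step $t$, let $w_t$ be the mean of $\pi_t$, draw $Y_t\sim N(\psi(w_t),\tau^2I_d)$, and put

$$d\pi_{t+1}(u)=\frac1{N_t}\exp\Big(-\eta\langle Y_t,u-w_t\rangle-\frac{\eta\lambda}2\|u-w_t\|^2\Big)\,d\pi_t(u),$$

where $N_t$ is the normalizing constant. Define $\mathrm{Round}(Q,\psi,S)$ as the *law* of $w_t$ for a uniformly random $t\in[T]$. This law is a deterministic function of the arguments.

**Lemma 11.** *Let $\nu'=\mathrm{Round}(Q,\nabla G,S)$ and $Q'=\mathrm{Round}(Q,\psi,S)$. For every probability measure $\nu$ on $\mathcal W$,*

$$\int G\,d\nu'\le\int G\,d\nu+\frac{\mathrm{KL}(\nu\|Q)+1}{\lambda S},\qquad\mathrm{KL}(\nu'\|Q')\le\frac S2\int\|\psi-\nabla G\|^2\,d\nu'.$$

*Proof.* Consider the process driven by $\nabla G$. Since $\eta^2\tau^2=\eta\lambda$, integrating out the Gaussian noise cancels the quadratic term in $N_t$. As $w_t$ is the mean of $\pi_t$, Hoeffding's lemma gives

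$$\mathbb E[N_t\mid Y_1,\dots,Y_{t-1}]=\int e^{-\eta\langle\nabla G(w_t),u-w_t\rangle}\,d\pi_t(u)\le e^{\eta^2H^2D^2/8}.$$

By Jensen's inequality, $\mathbb E\sum_t\log N_t\le T\eta^2H^2D^2/8\le1$.

The product $\prod_tN_t$ is the $Q$-integral of the product of the $T$ exponential weights. The variational formula for relative entropy therefore gives

$$\sum_t\log N_t\ge-\mathrm{KL}(\nu\|Q)-\eta\sum_t\int\Big(\langle Y_t,u-w_t\rangle+\frac\lambda2\|u-w_t\|^2\Big)\,d\nu(u).$$

In expectation, $Y_t$ may be replaced by $\nabla G(w_t)$. Strong convexity then bounds the integrand by $G(u)-G(w_t)$. Since $\eta T=\lambda S$, the first claim follows.

In both processes, $w_t$ is the same function of $Y_1,\dots,Y_{t-1}$. By the chain rule, the relative entropy between the two laws of $(Y_1,\dots,Y_T)$ is

$$\frac1{2\tau^2}\sum_t\mathbb E\|\psi(w_t)-\nabla G(w_t)\|^2,$$

where the expectation is under the process driven by $\nabla G$. Data processing gives the second claim. ∎

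**The subroutine $\mathtt{ProxEstimator}(z,\lambda)$.** Split the $\ell m$ input samples into $\ell$ batches of size $m$. Let $\hat g_j$ be the field of Lemma 10 for batch $j$. Put $h_j=2^{\ell-j}/50$ and $\delta=30\sqrt\ell B/\lambda$.

Let $Q_0$ be uniform on a maximal $\xi$-separated subset $\mathcal C$ of $\mathcal W$, where $\xi=B^2/(\lambda H)$. For $j=1,\dots,\ell$, set

$$Q_j=\mathrm{Round}\big(Q_{j-1},\ \hat g_j+\lambda(\cdot-z),\ h_{j-1}/B^2\big).$$

Return a point $\hat p\in\mathcal W$ whose closed ball of radius $\delta/2$ has the largest $Q_\ell$-measure.

**Lemma 12.** *Fix a set of at most $s$ indices. Run the subroutine on clean samples, with those indices replaced by the zero function. Then $\|\hat p-p\|\le\delta$ with probability at least $1-2\ell e^{-m/8}$.*

*Proof.* We have $L/B\le2^\ell$ and $\lambda D/B\le2^\ell\Gamma/B=O(2^\ell d)$. A volume bound gives

$$\log|\mathcal C|\le d\log(1+2D/\xi)=O(d\ell).$$

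Because $d\ge C\ell^4$, this is at most $d^2/50\le h_0$. Let $\nu_0$ be the point mass at the element of $\mathcal C$ nearest to $p$. Then $\mathrm{KL}(\nu_0\|Q_0)\le h_0$ and $\int G\,d\nu_0\le G(p)+B^2/\lambda$.

Define $\nu_j=\mathrm{Round}(Q_{j-1},\nabla G,h_{j-1}/B^2)$. This measure depends only on the batches *before* batch $j$. By Lemma 10, with probability at least $1-2\ell e^{-m/8}$,

$$\int\|\hat g_j-\nabla F\|^2\,d\nu_j\le B^2\qquad\text{for all }j.$$

On this event, Lemma 11 gives $\mathrm{KL}(\nu_j\|Q_j)\le h_{j-1}/2=h_j$ for all $j$. Since $h_{j-1}\ge1/25$, it also gives

$$\int G\,d\nu_j\le\int G\,d\nu_{j-1}+26B^2/\lambda.$$

Summing and using strong convexity, we obtain $\int\|u-p\|^2\,d\nu_\ell(u)\le54\ell B^2/\lambda^2$. By Markov's inequality, the ball of radius $\delta/2$ around $p$ has $\nu_\ell$-measure at least $0.76$. By Pinsker's inequality and $h_\ell=1/50$, it has $Q_\ell$-measure at least $0.66$. The ball around $\hat p$ has at least this measure, so the two balls intersect. ∎

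### C.2 Stabilization

Optimizing over deleted subsets also appears in private estimation, for example in the shifted inverse mechanism [18]. Here the squared radius of an enclosing ball provides the factor $\sqrt{k/s}$ that we need.

Fix a phase $t$ and a center $z=z_{t-1}$, with proximal point $p$. Write $\hat p^\circ(I)$ and $c^\circ(I)$ for the quantities in Algorithm 1 computed from the *clean* samples. Call $z$ *good for phase $t$* if $\|\hat p^\circ(I)-p\|\le\delta_t$ for every $I$ with $|I|\le s$.

**Lemma 13.** *If $z$ is good for phase $t$, there is a set $J$ with $|J|\le s$ such that*

$$\|c(I_t)-c^\circ(J)\|^2\le4\delta_t^2k/s.$$

*Moreover, $\|c(I_t)-p\|\le2\delta_t$.*

*Proof.* Let $O$ be the set of corrupted indices in group $t$, so that $|O|\le k\le s/4$. For sets containing $O$, the computations on clean and corrupted data coincide. Hence $\varrho(O)\le\delta_t$, and the objective in step 2(c) is at most $2\delta_t^2$ at $O$. It follows that $|I_t|\le s/2$.

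The set $J=I_t\cup O$ therefore has size at most $s$, and $c(J)=c^\circ(J)$. Optimality of $I_t$ gives

$$\varrho(I_t)^2-\varrho(J)^2\le4\delta_t^2k/s.$$

The center of a smallest enclosing ball is a convex combination of enclosed points on its boundary. Write $c(J)=\sum_i\omega_ix_i$ in this way. Since $I_t\subseteq J$, each $x_i$ also lies in the ball for $I_t$. Therefore

$$\varrho(I_t)^2\ge\sum_i\omega_i\|x_i-c(I_t)\|^2=\varrho(J)^2+\|c(J)-c(I_t)\|^2.$$

This proves the first claim. Every $x_i$ is within $\delta_t$ of $p$, so $c(J)$ is too. The second claim follows because $4k\le s$. ∎

### C.3 All centers are good

Let $N$ be the number of sets $I$ considered in one phase. Then

$$N\le(n+1)^s\le e^{\ell s}\le e^{m/(100\ell)}.$$

Let $\mathcal B$ be the event that, for some $t$, the center $z_{t-1}$ is not good for phase $t$.

Fix the clean and corrupted data. We define two auxiliary laws on $(y_1,\dots,y_\ell)$, always with $z_t=\Pi_{\mathcal W}(y_t)$.

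- Under $P_0$, phase $t$ chooses $J$ uniformly from the $N$ sets and draws $y_t\sim N(c^\circ(J),r_t^2I_d/d)$.
- Under $P_1$, phase $t$ follows Algorithm 1 if $z_{t-1}$ is good, and follows the rule for $P_0$ otherwise.

The law of the algorithm agrees with $P_1$ outside $\mathcal B$, so the two give $\mathcal B$ the same probability.

Under $P_0$, the center $z_{t-1}$ depends only on clean samples from earlier groups and on fresh randomness. By Lemma 12 and a union bound,

$$\mathbb E_{\mathrm{data}}P_0(\mathcal B)\le2\ell^2Ne^{-m/8}.\tag{6}$$

Gaussian densities $\phi_b,\phi_{b'}$ with means $b,b'$ and covariance $vI_d$ satisfy $\int\phi_b^2/\phi_{b'}=e^{\|b-b'\|^2/v}$. At a good center, retain from the mixture in $P_0$ only the component given by Lemma 13. The conditional densities $p_1,p_0$ of $y_t$ then satisfy

$$\int\frac{p_1^2}{p_0}\le N\exp\Big(\frac{4dk\delta_t^2}{sr_t^2}\Big)=N\exp\Big(\frac{3600\,\ell B^2dk}{s\Gamma^2}\Big)\le e^{m/(50\ell)},$$

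by the choice of $\Gamma$. At any other center the integral is $1$. Iterating over the phases gives $\mathbb E_{P_0}(dP_1/dP_0)^2\le e^{m/50}$. The Cauchy–Schwarz inequality and (6) now yield

$$\Pr(\mathcal B)\le\big(e^{m/50}\cdot2\ell^2Ne^{-m/8}\big)^{1/2}\le0.01.$$

### C.4 Excess risk

With probability at least $0.98$, all centers are good and $\|Z_t\|\le2\sqrt d$ for all $t$. Assume this event. Let $p_t$ be the proximal point in phase $t$, let $p_0$ minimize $F$, and put $r_0=D$.

By (1), $\delta_t\le r_t$. Lemma 13 and nonexpansiveness of projection give $\|z_t-p_t\|\le4r_t$. This bound also holds for $t=0$. By the definition of $p_t$,

$$F(p_t)\le F(p_{t-1})+\frac{\lambda_t}2\|p_{t-1}-z_{t-1}\|^2\le F(p_{t-1})+32\Gamma r_t.$$

Summing over $t$ gives

$$F(z_\ell)-\min_{\mathcal W}F\le32\Gamma D+4Lr_\ell=O\Big(\sigma D\Big(\ell^{3/2}\sqrt{\frac dn}+\ell^5\sqrt{\frac kn}\,\frac dn\Big)\Big).\tag{7}$$

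Since $k\le\epsilon n$, this proves the theorem when $n\ge\sqrt d$, and also when $k=0$.

Otherwise $\epsilon n\ge1$. Select $n'=\lfloor1/(10\epsilon)\rfloor\le n$ indices uniformly at random, and run Algorithm 1 on them with $k=0$. For a sufficiently large constant in the hypothesis on $\epsilon$, the size $n'$ meets the sample size requirement used above.

The run on the corresponding *clean* samples has excess risk $O(\ell^{3/2}\sigma D\sqrt{\epsilon d})$ with probability at least $0.98$, by (7). The actual run coincides with it unless a selected sample is corrupted. That event has probability at most $\epsilon n'\le0.1$, and a union bound completes the proof. ∎

## Appendix D. Analysis of Algorithm 2

**Proof of Theorem 8.** Let $\Delta$ be the function of Lemma 10 with $m=n$, and let

$$\mathcal B=\Big\{\sum_{t=1}^T\Delta(w_t)^2>TB^2\Big\}.$$

Fix the data. Let $P_0$ be the law of $(Y_1,\dots,Y_T)$ when $\hat g$ is replaced by $\nabla F$. Let $P_1$ be the law when step $t$ uses $\hat g(w_t)$ if $\sum_{i\le t}\Delta(w_i)^2\le TB^2$, and uses $\nabla F(w_t)$ otherwise. The law of Algorithm 2 agrees with $P_1$ outside $\mathcal B$.

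Under $P_1$, the conditional mean of $Y_t$ is $\nabla F(w_t)+b_t$. The vector $b_t$ is determined by the past, and $\sum_t\|b_t\|^2\le TB^2$ on every path. Put $Z_t=(Y_t-\nabla F(w_t))/\tau$. Then

$$\Big(\frac{dP_1}{dP_0}\Big)^2=\exp\Big(\sum_t\frac{2\langle b_t,Z_t\rangle}\tau-\sum_t\frac{2\|b_t\|^2}{\tau^2}\Big)\exp\Big(\sum_t\frac{\|b_t\|^2}{\tau^2}\Big).$$

The first factor has mean $1$ under $P_0$, and the second is at most $e^{n/16}$.

Under $P_0$, the path is independent of the data. Applying Lemma 10 to its empirical measure gives $\mathbb E_{\mathrm{data}}P_0(\mathcal B)\le2e^{-n/8}$. By Cauchy–Schwarz,

$$\mathbb E_{\mathrm{data}}P_1(\mathcal B)\le\sqrt2\,e^{-n/32}\le0.1.$$

For a minimizer $w^*$ of $F$, projected gradient descent satisfies

$$\sum_t\langle Y_t,w_t-w^*\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_t\|Y_t\|^2.$$

Under $P_1$, we have $\frac1T\sum_t\mathbb E\|Y_t\|^2\le H^2$ and $\frac1T\sum_t\|b_t\|\le B$. By convexity, the expected excess risk under $P_1$ is at most

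$$\frac{DH}{\sqrt T}+DB=O\big(DB\sqrt{d/n}\big)=O(\sigma Dd/n).$$

By Markov's inequality, the excess risk is at most ten times this bound with probability at least $0.9$. Removing $\mathcal B$ proves the theorem. ∎

**Proof of Remark 9.** The stability theorem of [4], recalled in [1, Appendix E], has the following consequence for $n\le d$ and sufficiently small constants $\epsilon$ and $c$. At each fixed $w$, with probability at least $1-e^{-cn}$, the clean gradients contain a large stable subset. On that event, a deterministic polynomial-time filter has error at most $B'=C\sigma\sqrt{d\log d/n}$ for every $\epsilon$-corruption.

Set $\Delta(w)=B'$ on this event and $\Delta(w)=\infty$ otherwise. Repeat the preceding proof with $B'$ in place of $B$ and with $\tau^2=2TB'^2/(cn)$. A union bound gives $\mathbb E_{\mathrm{data}}P_0(\mathcal B)\le Te^{-cn}$. Hence $\mathbb E_{\mathrm{data}}P_1(\mathcal B)\le\sqrt T\,e^{-cn/4}\le0.1$ when $n\ge C\ell$. The excess risk is $O(DB'\sqrt{d/n})=O(\sigma Dd\sqrt{\log d}/n)$. ∎
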